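# Universal Confidence Sets – A Short Proof for the Growth Function Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vogel [6] showed that a benchmark for the inverse growth function of an unknown quasiconvex function can be bounded, with prescribed probability and for every sample size, by means of three level sets of a quasiconvex random approximation. We give a short proof which compares both the benchmark and the estimate with the distance from an arbitrary boundary point to the true set. It needs no extremal points, no projections and no convexity of the true function. Three conditions which the original proof uses tacitly are made explicit. The error bound has to hold on the level sets being compared, the outer level set must not be the whole space, and one half-line configuration in dimension one is excluded. Examples show that none of them can be omitted. Short proofs of corrected forms of the other two theorems of [6] are added.

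**Keywords:** universal confidence sets, growth function, level sets, relaxation

**MSC2000:** 90C15, 90C31, 62F25

## 1 Introduction

Universal confidence sets cover the constraint set or the solution set of a decision problem with a prescribed probability at each sample size. They go back to Pflug [2] and were developed by Vogel [4]. Their radii depend on a growth function of the true problem, which is often unknown. The inclusion of estimates for this function is considered in [5]. In [6] an explicit estimate is built from level sets of the approximating function. The theorem in section 4 of that paper, which we regard as its main result, says that this estimate falls below a benchmark only with small probability.

The only proof known to us is the one in [6]. It argues by contradiction and treats three cases for each of the two branches of the estimate. Four of these six cases establish inclusions between true and approximate level sets. We keep these inclusions, which also underlie the confidence regions of Mammen and Polonik [1] and of Ren, Telschow and Schwartzman [3].

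The geometric work in [6] is done in the other two cases. A pair of points which realizes the benchmark is selected, and the line through them is extended to the boundary of an approximate level set. One branch then uses that the projection onto a convex set is constant along this ray, and the other uses a farthest point.

We show that this construction can be left out. For *any* boundary point of the outer approximate level set, its distance to the true set lies between the benchmark and the estimate. The tool is the textbook fact that a connected set cannot leave a set without meeting its boundary. The argument works for every norm and needs neither quasiconvexity of the true function nor semicontinuity.

The statement in [6] refers to a "suitable" neighborhood and does not address degenerate level sets. Read without any restriction, it is false. We prove it, with the same benchmark, estimate and probability bound, under conditions (S1)–(S3) below, all of which the original proof also uses.

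Section 2 contains the model, and section 3 the theorem and its proof. Section 4 shows that the three conditions are needed. Section 5, which is independent of the main proof, deals with the two remaining theorems of [6].

## 2 Model and Relaxed Level Sets

Let $[\Omega,\Sigma,P]$ be a probability space and $d$ the distance induced by a norm on $R^p$. For sets which are not measurable, $P$ is read as outer probability. A function $g_0$ on $R^p$ is approximated by random functions $g_n(\cdot,\omega)$, $n\in N$. All functions take values in $(-\infty,+\infty]$, and $|\infty-\infty|:=0$. The true set
$$M_0:=\{x: g_0(x)\le 0\}$$
is assumed to be nonempty. For a neighborhood $UM_0$ of $M_0$ we put
$$\Delta_n(\omega):=\sup_{x\in UM_0}|g_n(x,\omega)-g_0(x)|.$$

Let positive numbers $\beta_{n,\kappa}$, $n\in N$, $\kappa>0$, be given. For fixed $n$, $\kappa$ and $\omega$ we write $\beta=\beta_{n,\kappa}$, $g_n=g_n(\cdot,\omega)$, and
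$$A:=\{g_n\le-\beta\},\qquad B:=\{g_0\le\beta\},\qquad C:=\{g_n\le\beta\},\qquad D:=\{g_n\le2\beta\}.$$
In [6] these sets are called $U^{-\beta}M_n(\omega)$, $U^{\beta}M_0$, $U^{\beta}M_n(\omega)$ and $U^{2\beta}M_n(\omega)$.

**Definition** ([6]). The *benchmark* and its *estimate* are
$$\hat\mu^{-1}(\beta):=\inf_{z\in\partial B}d(z,M_0),\qquad
\mu_n^{-1}(\beta,\omega):=\begin{cases}\sup\limits_{y\in\partial D}d(y,A)&\text{if }A\ne\emptyset,\\[2mm] \sup\limits_{y\in\partial D,\ z\in\partial C}d(y,z)&\text{if }A=\emptyset.\end{cases}$$

We use the following conditions.

(S1) $A\cup B\subset UM_0$.

(S2) $D\ne R^p$.

(S3) If $p=1$ and $A=\emptyset$, then $C$ is bounded.

Condition (S1) is the meaning of "suitable": the proof in [6] applies the error bound at arbitrary points of $A$ and $B$. That proof uses (S2) when it chooses a point of $\partial D$. For $A=\emptyset$ it chooses a farthest point of $C$, which requires $C$ to be bounded in every dimension. We need boundedness only for $p=1$.

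## 3 Estimation of the Growth Function

We recall an elementary fact about subsets $S$ of $R^p$.

(∗) *A connected set which meets $S$ and is not contained in $\operatorname{int}S$ meets $\partial S$.*

Otherwise it would be covered by the disjoint open sets $\operatorname{int}S$ and $\operatorname{int}(R^p\setminus S)$, and it would meet both.

**Theorem** ([6], section 4). Let the functions $g_n(\cdot,\omega)$ be quasiconvex, and let (S1)–(S3) hold whenever $\Delta_n(\omega)<\beta_{n,\kappa}$. Suppose that a function $\mathcal H$ satisfies
$$\sup_{n\in N}P\{\omega:\Delta_n(\omega)\ge\beta_{n,\kappa}\}\le\mathcal H(\kappa)\quad\text{for all }\kappa>0.$$
Then
$$\sup_{n\in N}P\{\omega:\hat\mu^{-1}(\beta_{n,\kappa})>\mu_n^{-1}(\beta_{n,\kappa},\omega)\}\le\mathcal H(\kappa)\quad\text{for all }\kappa>0.$$

**Proof.** Fix $n$, $\kappa$ and $\omega$ with $\Delta_n(\omega)<\beta$. By (S1) we have $|g_n-g_0|<\beta$ on $A$ and on $B\supset M_0$. Hence
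$$A\subset M_0\subset C,\qquad B\subset D.$$
Since $\emptyset\neq D\ne R^p$, there is a point $y\in\partial D$. It suffices to show that
$$\hat\mu^{-1}(\beta)\ \le\ d(y,M_0)\ \le\ \mu_n^{-1}(\beta,\omega).\tag{1}$$

*Left inequality.* Because $B\subset D$, we have $y\notin\operatorname{int}B$. By (∗), the segment from any $x\in M_0$ to $y$ contains a point $z\in\partial B$. Thus $\hat\mu^{-1}(\beta)\le d(z,x)\le d(y,x)$, and we take the infimum over $x$.

*Right inequality.* If $A\ne\emptyset$, then $d(y,M_0)\le d(y,A)\le\mu_n^{-1}(\beta,\omega)$. If $A=\emptyset$, we need a point of $\partial C$ in
$$Z:=\{z: d(y,z)\ge d(y,M_0)\}.$$
This set contains $M_0$, so it meets $C$. For $p\ge2$ it is connected and has convex hull $R^p$. It therefore does not lie in the convex set $C\subset D\neq R^p$, and (∗) gives the point. For $p=1$ the set $C$ is bounded, and (∗) applies to a half-line of $Z$ which meets $M_0$. □

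Since $y\in\partial D$ was arbitrary, the theorem remains true if the supremum over $y$ in both branches of the estimate is replaced by an infimum. If the supremum is kept, (1) also bounds the *largest* distance of a point of $B$ from $M_0$.

**Corollary.** In addition to the assumptions of the theorem, let $M_0$ be convex, and let $D$ be bounded whenever $\Delta_n(\omega)<\beta_{n,\kappa}$. Then the conclusion holds with $\sup_{x\in B}d(x,M_0)$ in place of $\hat\mu^{-1}(\beta_{n,\kappa})$.

**Proof.** Let $\Delta_n(\omega)<\beta$. By (1), the convex set $\{x:d(x,M_0)\le\mu_n^{-1}(\beta,\omega)\}$ contains $\partial D$. Each point of the bounded set $D$ lies on a segment with endpoints in $\partial D$. Hence the convex set contains $D\supset B$. □

This passage from the boundary to the whole set is standard. See Wills [7] for a related result on Hausdorff distances.

## 4 Discussion of the Conditions

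In the following examples $p=1$ and $\beta_{n,\kappa}=1$. The functions are nonrandom, lower semicontinuous and quasiconvex. In each case $\Delta_n<1$, so that $\mathcal H\equiv0$ is admissible, and the benchmark equals $1$. Each example violates just one of (S1)–(S3), and the conclusion of the theorem fails.

(i) *$B\not\subset UM_0$.* Let $g_0(x)=|x|$ and $UM_0=[-\frac14,\frac14]$. Put $g_n=g_0$ on $UM_0$ and $g_n=3$ elsewhere. Then $A=\emptyset$ and $C=D=UM_0$, so the estimate is $\frac12$.

(ii) *$A\not\subset UM_0$.* Let $g_0(x)=\max\{0,x\}$ and $UM_0=(-\infty,1]$. Let $g_n$ equal $\frac12$ for $x<2$, $-1$ for $x=2$, and $3$ for $x>2$. Then $A=\partial D=\{2\}$, so the estimate is $0$.

(iii) *(S2) fails.* Let $g_n(x)=g_0(x)=\min\{|x|,2\}$ and $UM_0=R$. Then $\partial D=\emptyset$, and the estimate is a supremum over the empty set.

(iv) *(S3) fails.* Let $g_n(x)=g_0(x)=\max\{0,x,2x-1\}$ and $UM_0=R$. Then $A=\emptyset$, $C=(-\infty,1]$ and $D=(-\infty,\frac32]$, so the estimate is $\frac12$.

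Conditions (S2) and (S3) can be checked from the data. If the estimate is set to $+\infty$ whenever one of them fails, both can be deleted from the theorem. Condition (S1) follows from a requirement on the true function alone.

**Lemma.** Let $g_0$ be lower semicontinuous, let $g_n$ be quasiconvex, and let $F:=\{g_0\le2\beta\}$ lie in the interior $V$ of $UM_0$. Then $\Delta_n(\omega)<\beta$ implies (S1).

**Proof.** Clearly $B\subset V$. Let $L$ be the segment from a point of $M_0$ to a point of $A$. We have $g_n<\beta$ at its endpoints and hence on $L$. Therefore $g_0<2\beta$ on $L\cap V$. So $L\cap V=L\cap F$ is nonempty, open and closed in $L$, which gives $L\subset V$. □

## 5 Estimation of λ and Relaxed Solution Sets

The other two theorems of [6] follow from the monotonicity of infima. Both need a correction, as the examples after the proof show.

Let $\Gamma_0$ be a nonempty subset of a metric space $E$, and let an objective function $f_0$ be approximated by random functions $f_n$. We assume that $\Phi_0:=\inf_{\Gamma_0}f_0$ is finite and denote the solution set by $\Psi_0$. Let $W$ be a deterministic set with $\Gamma_0\subset W\subset U\Gamma_0$ and $\inf_Wf_0>-\infty$, and let $W^-,W^+$ be random sets. The sets $W,W^-,W^+$ and a number $\gamma=\beta^{(2)}_{n,\kappa}>0$ may depend on $n$ and $\kappa$. We put $\inf\emptyset=+\infty$.

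**Theorem.** Suppose that, for all $n$ and $\kappa$,
$$P\{W^-\not\subset\Gamma_0\ \text{ or }\ W\not\subset W^+\}\le\mathcal H_1(\kappa),\qquad
P\Big\{\sup_{U\Gamma_0}|f_n-f_0|>\gamma\Big\}\le\mathcal H_2(\kappa).$$
Then, for each $n$ and $\kappa$, outside a set of probability at most $\mathcal H_1(\kappa)+\mathcal H_2(\kappa)$,

(i) $\ \inf_{W^-}f_n-\inf_{W^+}f_n\ \ge\ \Phi_0-\inf_Wf_0-2\gamma$,

(ii) $\ \Psi_0\subset\{x\in W^+: f_n(x)\le\inf_{W^-}f_n+2\gamma\}$.

**Proof.** Outside the two exceptional events we have
$$\inf_{W^-}f_n\ge\Phi_0-\gamma,\qquad \inf_{W^+}f_n\le\inf_Wf_0+\gamma.$$
Subtraction gives (i). Each $x\in\Psi_0$ belongs to $W^+$ and satisfies $f_n(x)\le\Phi_0+\gamma\le\inf_{W^-}f_n+2\gamma$, which gives (ii). □

For the continuity function $\lambda$, let $W$ be $\Gamma_0$ enlarged by $\beta^{(1)}_{n,\kappa}$. Let $W^+$ and $W^-$ be the approximate constraint set $\Gamma_n$ enlarged by $2\beta^{(1)}_{n,\kappa}$ and reduced by $\beta^{(1)}_{n,\kappa}$, respectively. Then (i) is the inequality $\lambda_n^{-1}\ge\hat\lambda^{-1}-2\gamma$ of [6, section 5]. There, $\mathcal H_1$ bounds the failure probability of each inclusion separately. The resulting bound is $2\mathcal H_1+\mathcal H_2$, whereas $\mathcal H_1+\mathcal H_2$ is stated.

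The factor $2$ is needed. Let $\Gamma_0=(-\infty,0]$ and $\Gamma_n=(-\infty,T]$, where $T=\pm2$ with probability $\frac12$ each. Let $f_n(x)=f_0(x)=\min\{1,\max\{0,1-x\}\}$, $\beta^{(1)}_{n,\kappa}=\kappa$ and $\gamma=\frac14$. Each inclusion fails with probability $\frac12$ for $\kappa<2$ and never for $\kappa\ge2$, and $\mathcal H_2\equiv0$ is admissible. For $\kappa=1$, however, (i) reads $0\ge\frac12$ for both values of $T$.

For the solution set, take $W=\Gamma_0$, and let $W^-$ and $W^+$ be a subset- and a superset-approximation of $\Gamma_0$. Then (ii) is the inclusion in the theorem of [6, section 3]. That theorem controls only negative deviations of $f_n-f_0$, which does not suffice. For $E=\Gamma_0=W^\pm=[0,1]$, $f_0=0$, $f_n(x)=3x$ and $\gamma=1$, there is no negative deviation. Yet the relaxed solution set is $[0,\frac23]$, while $\Psi_0=[0,1]$.
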